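\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{On the Limits of Repeated Reflection in Forward-Reflected-Backward Methods for Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The forward--reflected--backward (FRB) method allows step-sizes up to $1/(2L)$ and has rate at best $1/\sqrt2$ on the planar rotation. Soe, Vetrivel and Yao observed that a second reflection term does not improve this rate. We determine what arbitrarily many reflection terms can achieve. Both constants first improve at the third reflection, and the infimum of the rates on the rotation is exactly $e^{-\pi/2}$. This follows from a formula for the optimal rate on every invertible monotone matrix. For monotone plus skew inclusions, we find the exact step-size threshold for each number of reflections. It increases to $2/(\pi L)$, and to $1/L$ if inertial terms are allowed. We also construct schemes that converge on every monotone inclusion with a Lipschitz forward operator and improve on both constants of FRB. Finally, on bilinear problems with condition number $\kappa$, the optimal rate is asymptotically $1-1/(2\kappa)$. It becomes $1-2/(\pi\kappa)^2$ if the scheme must also converge in the presence of an arbitrary resolvent.
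\end{abstract}

\section{Introduction}
Given a real Hilbert space $\HH$, we are concerned with finding $x\in\HH$ such that
\begin{equation}\label{main}
0\in(A+B)(x).
\end{equation}
Here $A:\HH\rightrightarrows\HH$ is maximally monotone, $B:\HH\to\HH$ is monotone and $L$-Lipschitz, and a solution is assumed to exist. The case in which $B$ is linear and $B^*=-B$, the \emph{monotone plus skew} model, already covers saddle point problems with bilinear coupling \cite{BAC}. Tseng's \emph{forward--backward--forward} method \cite{Tseng} solves \eqref{main} with any step-size $\lambda<1/L$, at the cost of two evaluations of $B$ per iteration. The \emph{forward--reflected--backward} (FRB) method of Malitsky and Tam \cite{MT},
\begin{equation}\label{FRB}
x_{k+1}=J_{\lambda A}\bigl(x_k-\lambda Bx_k-\lambda\Delta Bx_k\bigr),\qquad \Delta Bx_k:=Bx_k-Bx_{k-1},
\end{equation}
needs one evaluation and converges for $\lambda<1/(2L)$. Shehu \cite{Shehu} recently showed that this bound is sharp, already for skew $A$ and $B$ in the plane. The \emph{generalized} method (GFRB) studied by Soe, Vetrivel and Yao \cite{SVY} adds an inertial term and a second reflection:
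\begin{equation}\label{GFRB}
x_{k+1}=J_{\lambda A}\bigl(x_k-\alpha(x_k-x_{k-1})-\lambda Bx_k-\lambda(1+\delta)\Delta Bx_k+\lambda\delta\Delta Bx_{k-1}\bigr).
\end{equation}
It converges for $\lambda<(1-\alpha)/(2L(1+|\delta|))$, where $0\le\alpha<1$.

Two examples with $A=0$ and $\alpha=0$ are examined in \cite{SVY}. When $B$ is the rotation of $\RR^2$ by $\pi/2$ and $\lambda=1/(2+2|\delta|)$, no choice of $\delta$ improves on the linear rate $1/\sqrt2$ of FRB. When $B=I$, suitable parameters and initial points give arbitrarily small rates. This contrast raises a question. \emph{Does the rotation impose a barrier that survives any number of reflections, with any coefficients? If so, where is it?} The same question can be asked about the step-size $1/(2L)$.

Methods with longer memory have been considered before. For $A=0$, Anagnostides and Panageas \cite{AP} analyze a given ``historical'' gradient method in the frequency domain, under strong monotonicity and cocoercivity. On bilinear games, the optimal rate of \eqref{FRB} is $1/\sqrt2$ for condition number $\kappa=1$ and behaves like $1-1/(6\kappa^2)$ for large $\kappa$ \cite{MR,ZY}. Rates of the form $1-c/\kappa$ are available with momentum \cite{Azizian}. Golden ratio methods \cite{ABM,STV} admit larger nominal step-sizes than FRB, but once their averaging is accounted for as in \cite[Remark~2.6]{STV}, the ranges proved there do not exceed $1/(2L)$. We are not aware of work that optimizes the rate or the step-size over all reflection terms.

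Our results are as follows.
\begin{itemize}
\item The barrier exists and equals $e^{-\pi/2}\approx0.2079$ (Theorem~\ref{thm:rotation}). More generally, the optimal rate for any spectrum with at least two points is the first positive pole of a covering map (Theorem~\ref{thm:rate}). In particular, it is positive.
\item For monotone plus skew problems, the step-size threshold with $m$ reflections is $\frac1{NL}\cot\frac{\pi}{2N}$, where $N=\lfloor(m+3)/2\rfloor$. With $m$ inertial terms as well, it is $\frac1L\cos\frac{\pi}{m+2}$ (Theorem~\ref{thm:skew}).
\item For general nonlinear $B$, three reflections are necessary and sufficient to pass $1/(2L)$. We reach $0.54/L$ with reflections alone and $0.57/L$ with inertia (Theorem~\ref{thm:nonlinear}). A single convergent scheme can improve on both constants of FRB (Theorem~\ref{thm:both}).
\item Reflections alone give the accelerated rate $1-1/(2\kappa)$ on bilinear problems, to first order. Requiring convergence for every $A$ rules out acceleration, and we find the sharp rate in that case too (Theorem~\ref{thm:price}).
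\end{itemize}

The proofs draw on two established ideas. Summing monotonicity inequalities and passing to the frequency domain is the multiplier technique of \cite{ZF}, applied to games in \cite{ZBLG}. Describing optimal stationary iterations by conformal maps is classical \cite{NV,Azizian}. For reflections, an additional omitted value forces us to replace the conformal map by a covering of a punctured domain. Omitted values play a similar role in simultaneous stabilization \cite{BGMR,BE}.

\section{Preliminaries}
The resolvent of $A$ is $J_{\lambda A}=(I+\lambda A)^{-1}$. For a sequence $(x_k)$ we put $Sx_k=x_{k-1}$ and $\Delta x_k=x_k-x_{k-1}$. We write $\DD_R=\{w\in\CC:|w|<R\}$, $\DD=\DD_1$, $\widehat\CC=\CC\cup\{\infty\}$, and $\|f\|_\infty$ for the maximum of $|f|$ on the unit circle. After rescaling $A$ and $B$, \emph{we take $L=1$ in all statements about step-sizes.}

\begin{lemma}[\cite{BC}]\label{lem:opial}
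The operator $A+B$ is maximally monotone, so its graph is sequentially weak--strong closed. If $\lim_k\|x_k-x\|$ exists for every solution $x$ of \eqref{main} and all weak cluster points of $(x_k)$ are solutions, then $(x_k)$ converges weakly to a solution.
\end{lemma}

\begin{lemma}[Hurwitz covering \cite{Hurwitz,Minda}]\label{lem:cover}
Let $\Omega\subset\widehat\CC$ be a domain that contains $0$ and omits at least two points. There is a meromorphic map $h:\DD\to\Omega$ with a simple zero at $0$ that restricts to a covering map $\DD\setminus\{0\}\to\Omega\setminus\{0\}$. It is unique up to a rotation of $\DD$.
\end{lemma}

\begin{lemma}[Fej\'er \cite{Fejer}]\label{lem:fejer}
Over all nonnegative trigonometric polynomials $1+\sum_{j=1}^m(a_j\cos j\theta+b_j\sin j\theta)$, the maximum of $(a_1^2+b_1^2)^{1/2}$ is $2\cos\frac{\pi}{m+2}$.
\end{lemma}

The next bound is also classical (cf.\ \cite{Mul}). We include a proof because the extremal polynomial supplies the coefficients of our schemes.

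\begin{lemma}\label{lem:sine}
Let $m\ge1$ and $N=\lfloor(m+3)/2\rfloor$. Over all real $T(\theta)=\sum_{j=1}^mb_j\sin j\theta$ with $|T|\le1$, the maximum of $b_1$ is $\frac2N\cot\frac\pi{2N}$.
\end{lemma}
\begin{proof}
Put $\theta_l=l\pi/N$. Since $m\le2N-2$, discrete orthogonality gives
\[
b_1=\frac2N\sum_{l=1}^{N-1}T(\theta_l)\sin\theta_l\le\frac2N\sum_{l=1}^{N-1}\sin\theta_l=\frac2N\cot\frac{\pi}{2N}.
\]
For equality, consider
\[
T(\theta)=\frac{\sin^2N\theta}{N^2\sin\theta}\sum_{l=1}^{N-1}\sin\theta_l\Bigl(1+\frac{\sin^2\theta}{(\cos\theta-\cos\theta_l)^2}\Bigr).
\]
In the variable $x=\cos\theta$, the quotient $\sin N\theta/\sin\theta$ is a polynomial of degree $N-1$ with zeros $\cos\theta_l$, and each bracket is $O(1/x)$ at infinity. Hence $T/\sin\theta$ is a polynomial in $x$ of degree at most $2N-3$. It is even because $T(\pi-\theta)=T(\theta)$. So $T$ is a sine polynomial of degree at most $2N-3\le m$, and $T\ge0$ on $[0,\pi]$. The identity
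\[
\frac{4\sin\theta\sin\theta_l}{(\cos\theta-\cos\theta_l)^2}=\csc^2\frac{\theta-\theta_l}2-\csc^2\frac{\theta+\theta_l}2
\]
gives $T(\theta_l)=1$ and $T'(\theta_l)=0$. By Rolle's theorem, $T'$ has $N-2$ further zeros between the nodes. These $2N-3$ zeros in $(0,\pi)$ are as many as its degree allows, so they are simple and there are no others. Since $T(0)=T(\pi)=0$, the nodes are exactly the local maxima. Thus $|T|\le1$.
\end{proof}

\section{Multi-reflected schemes and their step-sizes}
We consider the following family, which uses one evaluation of $B$ and one resolvent per iteration.

\begin{algorithm}[ht]
\caption{Multi-reflected scheme of memory $m$ for \eqref{main}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} Take $x_{-m},\dots,x_0\in\HH$, $\lambda>0$ and real $\alpha_j,\beta_j$ with $\gamma:=1+\sum_{j=1}^m\alpha_j>0$.
\For{$k=0,1,2,\dots$}
\State $\displaystyle x_{k+1}=J_{\lambda A}\Bigl(x_k-\sum_{j=1}^m\alpha_j\Delta x_{k+1-j}-\lambda Bx_k-\lambda\sum_{j=1}^m\beta_j\Delta Bx_{k+1-j}\Bigr)$.
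\EndFor
\end{algorithmic}
\end{algorithm}

We call a scheme \emph{pure} if all $\alpha_j$ vanish. FRB, and GFRB with $\alpha=0$, are pure. Slowly varying iterates follow the flow $\gamma\dot x\in-\lambda(A+B)x$, so we measure the step by the \emph{effective step-size} $\tau=\lambda/\gamma$. For pure schemes, $\tau=\lambda$.

A scheme is \emph{admissible} if its iterates converge weakly to a solution for every instance of \eqref{main} with $L=1$ and all initial points. It is \emph{skew-admissible} if this holds whenever, in addition, $B$ is linear and skew. With
\[
D(w)=(1-w)\Bigl(1+\sum_{j=1}^m\alpha_jw^j\Bigr),\qquad G(w)=\lambda w+\lambda(1-w)\sum_{j=1}^m\beta_jw^j,
\]
Algorithm~\ref{alg} reads
\begin{equation}\label{incl}
0\in D(S)x_k+G(S)Bx_k+\lambda Ax_k\qquad(k\ge1).
\end{equation}
Pure schemes correspond exactly to real polynomials $G$ of degree at most $m+1$ with $G(0)=0$ and $G(1)=\lambda>0$.

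Put $\omega(w)=-(1-w)^2/w$, so that $\omega(e^{i\theta})=2-2\cos\theta$. Any real polynomials $P=\sum_{j=1}^mp_jw^j$ and $Q=\sum_{j=1}^mq_jw^j$ with $p_1<1$ and $q_1>0$ define a scheme through
\begin{equation}\label{normal}
D/\gamma=1-w+\omega P,\qquad G/\gamma=\tau+\omega Q,\qquad \gamma=\frac1{1-p_1},\qquad\tau=q_1.
\end{equation}
It is pure if and only if $P=0$. The first lemma shows that no other schemes are of interest. Its test problems extend those of \cite{Shehu}.

\begin{lemma}\label{lem:nec}
Every skew-admissible scheme has the form \eqref{normal}, and
\[
V(\theta):=1+2\Re P(e^{i\theta})+2\Im Q(e^{i\theta})\ge0\quad\text{for all }\theta.
\]
\end{lemma}
\begin{proof}
Suppose that $\Re(D(w)-iG(w))<0$ for some $0<|w|<1$. On $\HH=\CC\cong\RR^2$, let $B$ be multiplication by $-i$ and let $A$ be multiplication by $-(D(w)-iG(w))/\lambda$. Then $A$ is maximally monotone, and the unbounded sequence $x_k=w^{-k}$ satisfies \eqref{incl}. This is a contradiction, so $\Re D+\Im G\ge0$ on the unit circle.

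This function of $\theta$ vanishes at $0$, where its derivative is $G'(1)$. Hence $G'(1)=0$. Now both $D/\gamma-(1-w)$ and $G/\gamma-\tau$ are divisible by $(1-w)^2$, which defines $P$ and $Q$. Evaluation at $w=0$ gives the last two relations in \eqref{normal}. Finally, $\Re D+\Im G=\gamma(1-\cos\theta)V(\theta)$ on the circle.
\end{proof}

For a sequence $\xi=(\xi_k)_{k\in\mathbb Z}$ in $\HH$, define
\[
u_k(\xi)=\sum_{j=1}^m\bigl(p_j\Delta\xi_{k-j}+q_j\Delta B\xi_{k-j}\bigr),\qquad
\sigma_k(\xi)=\|\Delta\xi_k\|^2+2\langle u_k(\xi),\Delta\xi_k\rangle .
\]

\begin{lemma}\label{lem:conv}
Consider a scheme of the form \eqref{normal}. Suppose that there is $\varepsilon>0$ such that
\begin{equation}\label{crit}
\Phi(\xi):=\sum_k\sigma_k(\xi)\ge\varepsilon\sum_k\|\Delta\xi_k\|^2
\end{equation}
for every $\xi$ with finitely many nonzero increments. Then $(x_k)$ converges weakly to a solution of \eqref{main}.
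\end{lemma}
\begin{proof}
Set $x_k=x_{-m}$ for $k<-m$, and let $u_k,\sigma_k$ refer to the sequence $(x_k)$. By \eqref{incl} and \eqref{normal},
\begin{equation}\label{resid}
u_{k+1}-u_k-\Delta x_k\in\tau(A+B)x_k\qquad(k\ge1).
\end{equation}
Fix a solution $x$ and put $E_k=\|x_k-x\|^2-2\langle u_{k+1},x_k-x\rangle$. Monotonicity of $A+B$ gives
\[
0\le2\langle u_{k+1}-u_k-\Delta x_k,\,x_k-x\rangle=E_{k-1}-E_k-\sigma_k .
\]
Hence $\mathcal E_n:=E_n+\sum_{k\le n}\sigma_k$ is nonincreasing for $n\ge0$.

To bound it below, put $z_n=x_n-u_{n+1}$, and let $\xi_k=x_k$ for $k\le n$ and $\xi_k=z_n$ for $k>n$. Then $u_{n+1}(\xi)=u_{n+1}$, so $\Phi(\xi)=\sum_{k\le n}\sigma_k-\|u_{n+1}\|^2$. Also $E_n=\|z_n-x\|^2-\|u_{n+1}\|^2$. Therefore
\[
\mathcal E_0\ge\mathcal E_n=\|z_n-x\|^2+\Phi(\xi)\ge\|z_n-x\|^2+\varepsilon\sum_{k\le n}\|\Delta x_k\|^2 .
\]
It follows that $\mathcal E_n$ converges and $\sum\|\Delta x_k\|^2<\infty$. Since $B$ is Lipschitz, $\sum\|u_k\|^2$ and $\sum|\sigma_k|$ are finite too. Thus $(x_k)$ is bounded, $E_n$ converges, and so does $\|x_n-x\|$. The left side of \eqref{resid} tends to zero, and Lemma~\ref{lem:opial} completes the proof.
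\end{proof}

To verify \eqref{crit}, let $d(\theta)=\sum_ke^{ik\theta}\Delta\xi_k$ and $y(\theta)=\sum_ke^{ik\theta}\Delta B\xi_k$ in the complexification of $\HH$. Writing $\int$ for the mean over the unit circle, Parseval's identity gives
\begin{equation}\label{parseval}
\Phi(\xi)=\int\Bigl((1+2\Re P)\|d\|^2+\Re\langle2Qy,d\rangle\Bigr),\qquad
\int\|y\|^2\le\int\|d\|^2=\sum_k\|\Delta\xi_k\|^2 .
\end{equation}

\begin{theorem}\label{thm:skew}
A scheme \eqref{normal} with $V>0$ is skew-admissible. For $m\ge1$, the supremum of $\tau$ over skew-admissible schemes of memory $m$ is
\begin{enumerate}
\item[(i)] $\Lambda_m:=\frac1N\cot\frac{\pi}{2N}$, with $N=\lfloor(m+3)/2\rfloor$, among pure schemes;
\item[(ii)] $\cos\frac{\pi}{m+2}$ among all schemes, and this value is approached with $\lambda=\tau$.
\end{enumerate}
In particular, $\Lambda_1=\Lambda_2=\frac12$, $\Lambda_3=\frac1{\sqrt3}$ and $\Lambda_m\uparrow\frac2\pi$.
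\end{theorem}
\begin{proof}
If $B$ is skew, then $y=Bd$, and $\langle Bd,d\rangle$ is purely imaginary with modulus at most $\|d\|^2$. The integrand in \eqref{parseval} is therefore at least
\[
(1+2\Re P-2|\Im Q|)\|d\|^2=\min\{V(\theta),V(-\theta)\}\|d\|^2 .
\]
So Lemma~\ref{lem:conv} applies when $V>0$.

If $V\ge0$, multiplying $P$ and $Q$ by a factor in $(0,1)$ makes $V$ positive. In view of Lemma~\ref{lem:nec}, it remains to maximize $q_1$ subject to $V\ge0$. When $P=0$, this constraint says that $|\sum2q_j\sin j\theta|\le1$, and Lemma~\ref{lem:sine} gives (i). In general, $V=1+\sum(2p_j\cos j\theta+2q_j\sin j\theta)$, and Lemma~\ref{lem:fejer} gives $q_1\le\cos\frac\pi{m+2}$. A translate of Fej\'er's extremal polynomial attains this bound with $p_1=0$, that is, with $\gamma=1$.
\end{proof}

\begin{example}
For $P=-w^2/4$ and $Q=\lambda w$ we have $V=(\sin\theta+\lambda)^2+\frac12-\lambda^2$. Hence
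\[
x_{k+1}=J_{\lambda A}\Bigl(x_k-\tfrac14(x_k-2x_{k-1}+x_{k-2})-2\lambda Bx_k+\lambda Bx_{k-1}\Bigr)
\]
solves every monotone plus skew problem for $\lambda<1/(\sqrt2L)$. Unlike alternating primal--dual methods \cite{CP}, it requires no block structure of $A$ or $B$.
\end{example}

For nonlinear $B$, the gain comes from monotonicity between non-consecutive iterates.

\begin{theorem}\label{thm:nonlinear}
Let $F_l(w)=|1+w+\dots+w^{l-1}|^2$. A scheme \eqref{normal} is admissible if, for some $c\ge0$ and $l\ge1$,
\begin{equation}\label{nl}
|2Q-cF_l|^2<1+4\Re P\quad\text{on the unit circle.}
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] an admissible pure scheme of memory $m$ with $\lambda>\frac12$ exists if and only if $m\ge3$;
\item[(ii)] there is an admissible pure scheme with $\lambda=0.54$;
\item[(iii)] every $\tau\in(0,\sqrt{13/40})$, in particular $\tau=0.57$, is attained by an admissible scheme of memory $4$.
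\end{enumerate}
\end{theorem}
\begin{proof}
By monotonicity of $B$,
\[
\int F_l\Re\langle y,d\rangle=\sum_k\langle B\xi_k-B\xi_{k-l},\xi_k-\xi_{k-l}\rangle\ge0 .
\]
Put $f=2Q-cF_l$. From \eqref{parseval} and $\Re\langle fy,d\rangle\ge-\frac12\|y\|^2-\frac12|f|^2\|d\|^2$, we obtain
\[
\Phi(\xi)\ge\frac12\int\bigl(1+4\Re P-|f|^2\bigr)\|d\|^2 .
\]
Thus \eqref{nl} implies \eqref{crit}.

(i) Necessity follows from $\Lambda_2=\frac12$. For sufficiency, take $P=0$ and
\begin{equation}\label{Qt}
Q_t(w)=\tfrac{1+t}2\,w+2tw^2+tw^3,\qquad0<t\le\tfrac1{109}.
\end{equation}
On the circle, $\bar w(2Q_t-2tF_2)=1-t+4it(2\sin\theta+\sin2\theta)$, and $(2\sin\theta+\sin2\theta)^2\le27/4$. Hence
\begin{equation}\label{slack}
\|2Q_t-2tF_2\|_\infty\le\sqrt{(1-t)^2+108t^2}\le1-t/2 .
\end{equation}
The step-size is $(1+t)/2$.

(ii) The first four Schur parameters of $g_0(w)=-0.1-0.2w-0.3w^2+0.88w^3$ are
\[
-\frac1{10},\qquad-\frac{20}{99},\qquad-\frac{430}{1343},\qquad\frac{1610928}{1618749}.
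\]
They have modulus less than $1$, and by continuity the same holds for $g_0/s$ with some $s<1$. Schur's theorem \cite{Schur} states that such Taylor data extend to a holomorphic function bounded by $1$ on $\DD$. So there is $g=g_0+O(w^4)$ with $|g|\le s$, and we may take its coefficients real. Taking a Fej\'er mean of high order and correcting its first four coefficients, we obtain a real polynomial $g=g_0+O(w^4)$ with $\|g\|_\infty<1$. On the circle, $F_3=w^{-2}+2w^{-1}+3+2w+w^2$. Thus $2Q:=w^{-2}g+F_3/10=1.08w+\cdots$ is a polynomial satisfying \eqref{nl} with $P=0$.

(iii) Let $2Q=c(13w+2w^2+w^3)$, so that $\tau=13c/2$. Then
\[
f=2Q-cF_4=c(10w-4-3w^{-1}-2w^{-2}-w^{-3}),\qquad\int|f|^2=130c^2 .
\]
Define $P$, of degree $4$, by $4\Re P=|f|^2-130c^2$. Then $p_1=-10c^2<1$, and \eqref{nl} reduces to $130c^2<1$, that is, $\tau^2<13/40$.
\end{proof}

\section{Rate of Convergence}
As in \cite[Section~4]{SVY}, we now take $A=0$ and consider pure schemes. Let $B$ be an invertible monotone real matrix with spectrum $\Sigma$. The nonzero eigenvalues of the iteration matrix of \eqref{incl} are the reciprocals of the zeros of $1-w+bG(w)$, $b\in\Sigma$. Its spectral radius, which is the worst asymptotic rate over all initial points, is therefore
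\[
\rho(G,\Sigma)=\sup\bigl\{1/|w|:\ 1-w+bG(w)=0\text{ for some }b\in\Sigma\bigr\},
\]
with $\sup\varnothing=0$. We use this definition for every compact $\Sigma\subset\{\Re b\ge0\}\setminus\{0\}$ that is symmetric about $\RR$. Let
\[
\rho_*(\Sigma)=\inf_G\rho(G,\Sigma),
\]
where $G$ ranges over pure schemes of any memory and step-size. Bilinear problems with condition number $\kappa\ge1$ correspond to $\Sigma_\kappa=\{is:s\in\RR,\ 1/\kappa\le|s|\le1\}$, and the rotation to $\Sigma_1=\{\pm i\}$.

We first extend the bound of \cite{SVY} to all coefficients and step-sizes, and show where it fails.

\begin{lemma}\label{lem:two}
If $m\le2$, then $\rho(G,\Sigma_1)\ge1/\sqrt2$. For $m=3$, there is a pure scheme with $\rho(G,\Sigma_1)=\frac12\sqrt{3-\sqrt3}<0.5631$.
\end{lemma}
\begin{proof}
Let $m\le2$ and $r>\rho(G,\Sigma_1)$. Then $1-w/r+iG(w/r)=1+a_1w+a_2w^2+itw^3$ has no zeros in $\overline\DD$, where $t\in\RR$, $\Re a_1=-1/r$ and $\Re a_2=0$. Two steps of the Schur--Cohn recursion give $b_1,b_2,c\in\CC$ with
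\[
a_1=b_1+it\bar b_2,\qquad a_2=b_2+it\bar b_1,\qquad b_1=c+b_2\bar c,\qquad|t|,|b_2|,|c|<1 .
\]
For fixed $c$ and $t$, both $\Re a_1$ and $\Re a_2$ are real-affine in $b_2$. We can therefore move $b_2$ along a line to a point $e^{2i\psi}$ of the unit circle, keeping $\Re a_2=0$ and not decreasing $|\Re a_1|$. Then $b_1=2se^{i\psi}$ with $s\in[-1,1]$. Writing $v=t\sin\psi$ and $C=|\cos\psi|$, we get $sv=\frac12-C^2$ and
\[
1/r\le|\Re a_1|=2C|s+v|\le2C(1+sv)=C(3-2C^2)\le\sqrt2 .
\]

For $m=3$, choose $\psi\in(0,\pi/2)$ with $u:=\cos2\psi=(1-\sqrt3)/2$, so that $2u^2-2u=1$. Put $C=\cos\psi$, $t=-\cot2\psi\in(0,1)$ and
\[
f(w)=(1-Ce^{i\psi}w)^3(1-iCte^{-3i\psi}w).
\]
The real parts of the coefficients of $w,w^2,w^3,w^4$ are, in order,
\[
-\tfrac12(3+2u-2u^2)=-1,\quad 3C^2(u+t\sin2\psi)=0,\quad-\tfrac12C^2(2u^2-2u-1)=0,\quad0 .
\]
Since $f(1)\ne0$, we have $f=1-w\pm iG$ for a pure scheme $G$. Its rate is $C$.
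\end{proof}

\subsection{The optimal rate with arbitrarily many reflections}

\begin{theorem}\label{thm:rate}
Suppose that $\Sigma$ has at least two points. Let $\Omega$ be the component of $\widehat\CC\setminus\Sigma$ containing the open left half-plane, and let $h$ be its Hurwitz covering with $h'(0)<0$. Then $h$ has a pole in $(0,1)$, and $\rho_*(\Sigma)$ is the smallest such pole.
\end{theorem}
\begin{proof}
By uniqueness, $h(\bar z)=\overline{h(z)}$. Lift the path from $0$ to $\infty$ along the negative axis, starting with the local inverse of $h$ at $0$. The lift equals its conjugate, so it is real. It starts in the positive direction and cannot return to $0$. It therefore ends at a pole $r\in(0,1)$, and $h$ is finite and negative on $(0,r)$.

\emph{Lower bound.} It suffices to show that $r\le1/R$ whenever $R>1$ and $\rho(G,\Sigma)<1/R$. In that case
\begin{equation}\label{phi}
\varphi(w)=\frac{w-1}{G(w)}
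\end{equation}
omits $\Sigma$ on $\DD_R$. It has a pole at $0$, and its only zero is $w=1$, with $\varphi'(1)=1/\lambda$. Hence $\varphi$ maps $\DD_R\setminus\{1\}$ into $\Omega\setminus\{0\}$.

Near $w=1$, define $z=h^{-1}\circ\varphi$ by the local inverse at $0$. A small loop around $1$ generates the fundamental group of $\DD_R\setminus\{1\}$, and its image under $\varphi$ lifts to a closed loop. So $z$ extends to a holomorphic map $\DD_R\to\DD$ with $h\circ z=\varphi$. This map is real on the real axis, vanishes only at $1$, and has $z'(1)<0$. Thus $z(0)$ is a positive pole of $h$. Since $z(1)=0$, the Schwarz--Pick lemma gives $r\le z(0)\le1/R$.

\emph{Upper bound.} Define
\begin{equation}\label{Gstar}
z(w)=\frac{r(1-w)}{1-r^2w},\qquad G_*(w)=\frac{w-1}{h(z(w))}.
\end{equation}
Here $z$ maps $\DD_{1/r}$ conformally onto $\DD$, with $z(1)=0$ and $z(0)=r$. So $G_*$ is holomorphic on $\DD_{1/r}$, has real coefficients, and satisfies $G_*(0)=0$ and $G_*(1)>0$. For $b\in\Sigma$, the function
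\[
1-w+bG_*(w)=(1-w)\bigl(1-b/h(z(w))\bigr)
\]
has no zeros in $\DD_{1/r}$; its value at $w=1$ is $bG_*(1)$. Given $1<R<1/r$, it is bounded away from zero on $\Sigma\times\overline{\DD}_R$. Every Taylor polynomial $G$ of $G_*$ of high enough degree is therefore a pure scheme with $\rho(G,\Sigma)\le1/R$.
\end{proof}

If $\Sigma=\{b\}$, then $b>0$ and $G=w/b$ has rate $0$. By Theorem~\ref{thm:rate}, matrices with a single eigenvalue, such as the example $B=I$ of \cite{SVY}, are the only ones that allow arbitrarily small rates. We now evaluate the optimal rate for the rotation and for bilinear problems.

\begin{theorem}\label{thm:rotation}
For the rotation,
\[
\rho_*(\{\pm i\})=e^{-\pi/2}.
\]
For $\kappa>1$, let $\nu=\exp(-\pi K'/(2K))$, where $K,K'$ are the complete elliptic integrals of the first kind for the modulus $1/\kappa$. Then $\rho_*(\Sigma_\kappa)=e^{-a}$, where $a\in(0,\pi/2)$ is the unique number for which
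\[
\mathcal R_a=\{\zeta\in\CC:|\Im\zeta|<\pi/2,\ |\zeta|>a\}
\]
is conformally equivalent to the annulus $\{\nu<|z|<1\}$. Moreover,
\[
2\arctan\nu\le a\le2\operatorname{artanh}\nu,\qquad\rho_*(\Sigma_\kappa)=1-\frac1{2\kappa}+O(\kappa^{-2})\quad(\kappa\to\infty).
\]
\end{theorem}
\begin{proof}
Let $\kappa\ge1$, and write the pole in Theorem~\ref{thm:rate} as $r=e^{-a}$. The map $p(\zeta)=h(e^{-\zeta})$ is a universal covering of $X=\widehat\CC\setminus(\Sigma_\kappa\cup\{0\})$ by the half-plane $\Re\zeta>0$. It sends $(a,\infty)$ onto the negative axis, and $p(a)=\infty$.

The set $\Gamma=X\cap(i\RR\cup\{\infty\})$ consists of three arcs: $\pm i(0,1/\kappa)$ and an arc through $\infty$. It is the fixed set of the hyperbolic isometry $b\mapsto-\bar b$ of $X$. Hence the components of $p^{-1}(\Gamma)$ are disjoint complete geodesics, that is, horizontal rays or semicircles centered on the imaginary axis. Let $\Pi$ be the open left half-plane. The set $\Pi\cup\Gamma$ is simply connected and closed in $X$, so it lifts homeomorphically to a closed set containing $a$. In this way $\Pi$ lifts to a domain $W\supset(a,\infty)$ bounded by three geodesics, one over each arc.

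The geodesic over the third arc meets the real axis orthogonally at $a$, so it is the semicircle $|\zeta|=a$. By uniqueness, $h$ is odd. Being also real, it maps the imaginary diameter into $i\RR\cup\{\infty\}$, and since $h'(0)<0$, it maps a small half-disc $\{|z|<\epsilon,\ \Re z>0\}$ into $\Pi$. So the other two geodesics are the rays $\Im\zeta=\pm\pi/2$. As the three are disjoint, $a\le\pi/2$ and
\[
W=\{\zeta:\Re\zeta>0,\ |\Im\zeta|<\pi/2,\ |\zeta|>a\}.
\]
Both $W$ and $\Pi$ are Jordan domains in $\widehat\CC$. By Carath\'eodory's theorem, $p:W\to\Pi$ extends to a homeomorphism of their closures. It takes the segment $i[a,\pi/2]$, which joins the semicircle to the upper ray, onto the segment $i[1/\kappa,1]$, which joins the corresponding arcs. Hence $a=\pi/2$ if and only if $\kappa=1$. This proves the first assertion.

Let $\kappa>1$. Then $p$ maps the upper half of $W$ onto the second quadrant, sending the circular side to $i[1,\infty]$ and the upper ray to $i[0,1/\kappa]$. The function $i\kappa^{-1}\operatorname{sn}(\cdot\,,1/\kappa)$ maps the rectangle $(0,K)\times(0,K')$ onto this quadrant, and its horizontal sides onto these two segments. So their extremal distance is $K'/K$. The ring $\mathcal R_a$ consists of four mirror images of the upper half of $W$. By symmetry, the extremal distance between its boundary components is $K'/(4K)=\frac1{2\pi}\log\frac1\nu$. This gives the conformal equivalence. The modulus of $\mathcal R_a$ decreases strictly with $a$, so $a$ is unique.

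Finally, $\tanh(\zeta/2)$ maps the strip $|\Im\zeta|<\pi/2$ onto $\DD$. The Taylor series of $\operatorname{artanh}$ and $\tanh$ show that $\tanh(a/2)\le|\tanh(\zeta/2)|\le\tan(a/2)$ for $|\zeta|=a$. Monotonicity of the modulus gives $\tanh(a/2)\le\nu\le\tan(a/2)$. Since $\nu=1/(4\kappa)+O(\kappa^{-3})$, the expansion follows.
\end{proof}

\begin{remark}
For the rotation, the optimal coefficients are explicit. The Hurwitz covering of $\CC\setminus\{1\}$ is the modular function $M(z)=16z\prod_{n\ge1}\bigl(\frac{1+z^{2n}}{1+z^{2n-1}}\bigr)^8$. Hence $h(z)=iM(iz)/(2-M(iz))$ in \eqref{Gstar}, and the limiting step-size is $G_*(1)=\frac14\sinh\frac\pi2\approx0.5753$.
\end{remark}

\begin{remark}
The barrier is specific to reflections. Let $\psi=\pi/(2m+2)$. Writing $(1-ie^{-i\psi}w\sin\psi)^{m+1}=D(w)-iG(w)$ with real $D$ and $G$ gives an inertial scheme whose rate on the rotation is $\sin\psi$, which tends to $0$ as $m\to\infty$.
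\end{remark}

Table~\ref{tab} collects the constants obtained so far.

\begin{table}[ht]
\centering
\caption{Optimal constants by memory $m$, for $L=1$. Each row is optimized separately.}\label{tab}
\begin{tabular}{lcccc}
\toprule
&$m=1$&$m=2$&$m=3$&$m\to\infty$\\
\midrule
Rate on the rotation, pure&$1/\sqrt2$&$1/\sqrt2$&$<0.5631$&$e^{-\pi/2}$\\
Skew-admissible step-size, pure&$1/2$&$1/2$&$1/\sqrt3$&$2/\pi$\\
Skew-admissible step-size, with inertia&$1/2$&$1/\sqrt2$&$\cos(\pi/5)$&$1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Rates of admissible schemes}
The schemes above are designed for $A=0$ and need not be admissible. The next result shows that the value $1/\sqrt2$ can be passed without giving up any convergence guarantee.

\begin{theorem}\label{thm:both}
There is an admissible pure scheme with $\lambda>\frac12$ and $\rho(G,\{\pm i\})<1/\sqrt2$.
\end{theorem}
\begin{proof}
Let $G_t$ be the pure scheme defined by \eqref{Qt}, and put $f_t=1-w+iG_t$ and $w_t=(1+t)(1+i)$. Since $f_0(w)=-\frac i2(w-1-i)^2$, both $f_t(w_t)$ and $f_t'(w_t)$ are $O(t)$.

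For $n\ge2$, Hermite interpolation at $w_t$ and $\bar w_t$ gives a real polynomial $U$ of degree at most $3$ whose value and derivative at $w_t$ agree with those of $if_t/(\omega w^n)$. As $|w_t|\ge\sqrt2$, we have $\|U\|_\infty\le Cn2^{-n/2}t$, with $C$ independent of $n$ and of $t\in(0,1/109]$. Fix $n$ with $Cn2^{-n/2}<1/4$.

By \eqref{slack}, $Q=Q_t+w^nU$ satisfies $\|2Q-2tF_2\|_\infty<1$. So it defines an admissible pure scheme $G$ with $\lambda=(1+t)/2$. The polynomial $1-w+iG=f_t+i\omega w^nU$ has a double zero at $w_t$, and it tends to $f_0$ uniformly on $\overline{\DD}_2$ as $t\to0$. By Rouch\'e's theorem it has no other zero in $\DD_2$ for small $t$. Hence $\rho(G,\{\pm i\})=1/(\sqrt2(1+t))$.
\end{proof}

For ill-conditioned problems, convergence for every $A$ has a much higher cost, however long the memory.

\begin{theorem}\label{thm:price}
As $\kappa\to\infty$,
\[
\inf\bigl\{\rho(G,\Sigma_\kappa):G\text{ pure and skew-admissible}\bigr\}=1-\frac{2+o(1)}{\pi^2\kappa^2}.
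\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} Fix $0<\lambda<2/\pi$ and, by the proof of Theorem~\ref{thm:skew}, a pure scheme with this step-size and $V>0$. For $0<|s|\le1$, the function $1-w+isG(w)$ has positive real part on $\overline\DD\setminus\{1\}$ and equals $is\lambda$ at $1$. So $\rho(G,\{\pm is\})<1$, and this quantity is continuous in $s$. As $s\to0$, one zero is $1+is\lambda+O(s^3)$, because $G'(1)=0$, and the others tend to infinity. Thus $\rho(G,\Sigma_\kappa)=1-(\lambda^2/2+o(1))\kappa^{-2}$. Now let $\lambda\uparrow2/\pi$.

\emph{Lower bound.} Here the memory may grow with $\kappa$, so this expansion is not available. Suppose that the bound fails. Then there are $c>2/\pi^2$, a sequence $\mu=1/\kappa\to0$, and skew-admissible pure schemes, depending on $\mu$, for which $\varphi$ in \eqref{phi} omits $i[\mu,1]$ on $|w|<1+c\mu^2$.

The functions $\zeta\mapsto\varphi(1+c\mu^2\zeta)/\mu$ on $\DD$ vanish at $0$ and eventually omit $i[1,2]$. By Montel's theorem, their derivatives $c\mu/\lambda$ at $0$ are bounded. So $\mu=O(\lambda)$, while $\lambda\le2/\pi$ by Theorem~\ref{thm:skew}. Define
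\[
f_\mu(\zeta)=\frac{\lambda}{\mu^2}\bigl(\varphi(w)-i\mu\bigr),\qquad w=1+i\lambda\mu+\mu^2\zeta .
\]
Locally uniformly in $\zeta$, we have $|w|=1+\mu^2(\lambda^2/2+\Re\zeta)+O(\mu^3)$. Hence, on each compact subset of $Z=\{\Re\zeta<c-2/\pi^2\}$, the function $f_\mu$ omits $i[0,1]$ for small $\mu$. In particular, the sequence $(f_\mu)$ is normal on $Z$.

By Lemma~\ref{lem:nec}, $|\Im Q|\le\frac12$ on the circle and $Q(0)=0$. The Schwarz integral formula then gives $|Q(w)|\le C\log\frac{2}{1-|w|}$ on $\DD$, with an absolute constant $C$. Fix $\zeta$ with $\Re\zeta<-1$. For small $\mu$ we have $1-|w|\ge\mu^2/2$ and $|w-1|=O(\lambda\mu)$. Therefore
\[
G(w)=\lambda+\omega(w)Q(w)=\lambda\bigl(1+O(\mu^2\log(1/\mu))\bigr),\qquad f_\mu(\zeta)=\zeta+O(\mu\log(1/\mu)).
\]
By normality and the identity theorem, $f_\mu(\zeta)\to\zeta$ locally uniformly on all of $Z$. Since $0\in Z$, Rouch\'e's theorem gives a zero of $f_\mu$ near $0$ for small $\mu$. But $f_\mu$ omits $0$ there, a contradiction.
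\end{proof}

\section{Conclusion}
A second reflection improves neither the step-size of FRB nor its rate on the rotation, whereas a third improves each of them. With arbitrarily many reflections, the limits are $2/(\pi L)$ for the step-size on monotone plus skew problems and $e^{-\pi/2}$ for the rate. The rates are asymptotic, and we have not estimated transients or the memory needed to approach them. Two constants for admissible pure schemes remain undetermined. The supremum of $\lambda L$ lies in $[0.54,2/\pi]$, and the optimal rate on the rotation lies in $[e^{-\pi/2},1/\sqrt2)$.

\end{document}
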